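# Model Doubly Robust Inference under Decaying Missing-at-Random Labeling: The Minimax Rate and the Exact Sparsity Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that covariates and treatment are recorded for $N$ units, and that the outcome under treatment is seen for a selected group of about $n$ of them. Zhang, Chakrabortty and Bradic gave sufficient sparsity conditions for model doubly robust inference in this setting and asked which conditions are minimal. We determine the minimax rate in their model as a function of both sparsity levels, both approximation errors and the labeled fraction. Let $s_\alpha$ and $s_\beta$ be the sparsities of the outcome and propensity working models, each with $d$ features. If the outcome model is correct, root-$n$ estimation is possible exactly when $(s_\alpha\wedge s_\beta)\log d\lesssim\sqrt n$, even if the sparser model is misspecified. If only the propensity model is correct, the exact additional requirement is $s_\beta\log d\lesssim\sqrt N\wedge n^{2/3}$. Unlabeled data therefore lift the $\sqrt n$ barrier that earlier model doubly robust methods share, up to a ceiling of $n^{2/3}$. Two new estimators attain the rate and yield confidence intervals, with no bound on the outcome signal. The matching lower bound holds when $d$ exceeds $s_\beta^2$ by a polynomial factor.

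**Keywords:** causal inference, semi-supervised learning, decaying overlap, model double robustness, minimax rate, calibration.

## 1 Introduction

Semi-supervised (SS) data arise when covariates are cheap and outcomes are expensive. In a study of health records, for instance, baseline variables and treatment may be available for every patient, while the outcome is established by chart review for a few. Those few are seldom a random sample. An analysis must then adjust for confounding and for selective labeling, often with many covariates and with models that may be wrong.

Zhang, Chakrabortty and Bradic (2023), henceforth ZCB, studied this problem in a *decaying missing-at-random* (MAR) framework, where the labeling probability may tend to zero. Their bias-reduced SS (BRSS) estimator is asymptotically normal if either of two sparse working models is correct and the sparsities are small enough. We ask how large the sparsities can be for any estimator.

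### 1.1 SS causal inference under decaying MAR labeling

We observe $N$ independent copies of $(X,T,R,RY)$, whose law may depend on $N$. Here $T$ is a binary treatment, $R$ is the labeling indicator, and $Y=Y(T)$ for potential outcomes $Y(0),Y(1)$. The target is $\theta_1=E\{Y(1)\}$. The other component of the average treatment effect is handled in the same way. Put
$$\Gamma=TR,\qquad m(x)=E\{Y(1)\mid X=x\},\qquad \gamma_N(x)=P(\Gamma=1\mid X=x),\qquad \gamma_N=E\Gamma .$$
We call $m$ the outcome regression (OR) and $\gamma_N(\cdot)$ the propensity score (PS). Throughout, $n:=N\gamma_N$ is the effective sample size.

**Assumption 1 (Identification).** $T\perp\{Y(0),Y(1)\}\mid X$, $\;R\perp Y\mid(T,X)$, and $\gamma_N(X)>0$.

This implies $\Gamma\perp Y(1)\mid X$. Let $S=\varphi(X)\in\mathbb R^d$ be a feature vector with first coordinate $1$. The working OR is $S^\top\alpha^*$. The working PS is the logistic function $1/w^*$, where
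$$w^*=1+h^*/\gamma_N,\qquad h^*=\exp(-S^\top\beta^*).$$
Write $W=\Gamma/\gamma_N$ and $r=m(X)-S^\top\alpha^*$. As in ZCB, the parameters minimize the calibration losses of Tan (2020), so they solve
$$E\{(1-\Gamma w^*)S\}=0,\qquad E(Wh^*rS)=0. \tag{1.1}$$
Apart from the intercepts, $\alpha^*$ and $\beta^*$ have at most $s_\alpha\ge1$ and $s_\beta\ge1$ nonzero entries. The approximation errors are numbers $e_m,e_\gamma$ such that, almost surely,
$$|r|\le e_m,\qquad |\gamma_N(X)w^*-1|\le e_\gamma . \tag{1.2}$$
Finally, set
$$\lambda=\sqrt{\log d/n},\qquad \delta_\alpha=\lambda\sqrt{s_\alpha},\qquad \delta_\beta=\lambda\sqrt{s_\beta}.$$

Theorem 4.1 of ZCB proves asymptotic normality when $e_me_\gamma$ is negligible and one of the following holds:
$$\begin{aligned}
&\text{(a)}\quad s_\beta\log d=o(\sqrt n)\ \text{ and }\ s_\alpha\sqrt{s_\beta}\,\log^{3/2}d=o(n);\\
&\text{(b)}\quad s_\alpha\log d=o(\sqrt n)\ \text{ and }\ e_m^2s_\beta\log d=o(1).
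\end{aligned}\tag{1.3}$$

**Challenges and objectives.** Call a model ultra-sparse if its sparsity is $o(\sqrt n/\log d)$. Three questions remain after (1.3).

- Is the joint restriction on $s_\alpha\sqrt{s_\beta}$ needed when the outcome signal is unbounded or the ultra-sparse PS model is wrong?
- Must the PS be ultra-sparse when the OR is misspecified? Every model doubly robust result we know of requires this.
- Does $N$ affect the admissible sparsity, or does only $n$ matter, as in (1.3)?

### 1.2 Our contributions

**The minimax rate.** Let $\Lambda\geq1$ bound the Euclidean norm of the slopes in $\alpha^*$. Theorem 4.4 shows that the minimax rate for $\theta_1$ is
$$\mathcal R^*=\frac1{\sqrt n}+\frac{\Lambda}{\sqrt N}+e_me_\gamma+(\delta_\alpha^2\wedge\delta_\beta^2)+\delta_\beta^2\left\{e_m\sqrt{\frac nN}+(e_m\wedge\delta_\beta)\right\}. \tag{1.4}$$
The last term is the cost of misspecifying the OR. For $e_m\asymp1$ it has order
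$$\frac{s_\beta\log d}{\sqrt{nN}}+\left(\frac{s_\beta\log d}{n}\right)^{3/2},$$
which gives the threshold $\sqrt N\wedge n^{2/3}$. Under a misspecified OR, the $\sqrt n$ barrier for the PS is thus real when $N\asymp n$, and it can be passed whenever $N\gg n$.

**Two estimators.** A *recalibrated* (RC) estimator has the same influence function as BRSS and runs in polynomial time. It removes the second condition in (1.3a). It also weakens the second condition in (1.3b) to $e_ms_\beta\log d=o(\sqrt n)$. A *quadratically calibrated* (QC) estimator uses the unlabeled covariates to cancel the leading second-order bias, and it attains the last term of (1.4). It solves a convex program of exponential size, so its role is to establish what is statistically possible.

**Organization.** Section 2 gives the assumptions and initial fits. Section 3 constructs the estimators, and Section 4 states their properties and the lower bound. Section 5 compares them with earlier work, and Section 6 concludes. All proofs are in the Supplement (Sections A–D).

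**Notation.** Limits are taken as $N,d\to\infty$, and "whp" means with probability tending to one. The constants $c,C$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on $K$ in Assumption 2 and on the tuning constants. The vector $v_{-1}$ is $v$ without its first entry. We write
$$v\lhd D\quad\text{if}\quad\|v\|_2\lesssim D\ \text{ and }\ \lambda\|v\|_1\lesssim D^2 .$$
For a matrix $H$, $\|H\|_{(s)}$ is the supremum of $|u^\top Hv|$ over $s$-sparse unit vectors $u,v$. The map $\operatorname{soft}_t$ is coordinatewise soft thresholding at level $t$.

## 2 Preliminaries: regularity conditions and initial estimators

### 2.1 Regularity conditions and the doubly robust score

Let $\varepsilon=Y(1)-m(X)$.

**Assumption 2 (Regularity).** For a constant $K\ge1$:

- (a) $\|S^\top v\|_{\psi_2}\le K\|v\|_2$ and $E\{(S^\top v)^2\mid\Gamma=1\}\ge\|v\|_2^2/K$ for all $v$;
- (b) $|S^\top\beta^*|\le K$ almost surely;
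- (c) given $X$, the $\psi_2$-norm of $\varepsilon$ is at most $K$, and $E(\varepsilon^2\mid\Gamma=1)\ge1/K$;
- (d) $e_m\vee e_\gamma\le K$ and $\delta_\alpha\vee\delta_\beta\to0$.

These are ZCB's conditions, with the eigenvalue bound written for second moments to accommodate the intercept. We do not need their additional $\log N$ factors. Neither $\|\alpha^*\|_2$ nor $m$ is assumed bounded.

The doubly robust score is
$$\psi^*=S^\top\alpha^*+\Gamma w^*(Y-S^\top\alpha^*)-\theta_1 .$$
Its mean is $E[\{\gamma_N(X)w^*-1\}r]$, so $|E\psi^*|\le e_me_\gamma$. We write
$$\Sigma^*=\operatorname{Var}(\psi^*),\qquad \sigma_N=n^{-1/2}+N^{-1/2}\|\alpha^*_{-1}\|_2 .$$

### 2.2 Initial nuisance estimators

Divide the sample into folds $I_0,\dots,I_6$ of size $M=N/7$, and let $\mathbb E_k$ denote the average over $I_k$. The tuning constants $A_1,A_2,A_3$ below are chosen in this order, each sufficiently large given $K$ and its predecessors.

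We start from the penalized fits used by ZCB:
$$\begin{aligned}
\hat\beta&\in\arg\min_\beta\ \mathbb E_1\{(1-\Gamma)S^\top\beta+We^{-S^\top\beta}\}+A_1\lambda\|\beta\|_1\quad\text{subject to }\max_{i\in I_1}|S_i^\top\beta|\le K,\\
\hat\alpha&\in\arg\min_\alpha\ \mathbb E_2\{W\hat h\,(Y-S^\top\alpha)^2\}+A_1\lambda\|\alpha\|_1 .
\end{aligned}$$
Here $\hat h$ is $\exp(-S^\top\hat\beta)$ clipped to $[e^{-K-1},e^{K+1}]$.

**Remark 1 (Unknown $\gamma_N$).** To compute the estimators, replace the scalar $\gamma_N$ by $\mathbb E_0\Gamma$ and $K$ by $2K$. Whp $\mathbb E_0\Gamma\in[\gamma_N/2,2\gamma_N]$. Conditionally on $I_0$, the replacement shifts the intercept of $\beta^*$ by at most $\log2$ and rescales $W$ and $\lambda$ by bounded factors. It leaves $w^*,\alpha^*,r,\psi^*$ unchanged. All proofs therefore apply as written, and we keep the symbol $\gamma_N$.

## 3 The calibrated estimators

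### 3.1 A recalibrated (RC) estimator

The optimality conditions of a penalized fit control its moments on the training sample. Transferring that control to the population produces the factor $s_\alpha\sqrt{s_\beta}$ in (1.3a). We instead adjust each fit until its *population* moments are of order $\lambda$.

**The recalibration map.** Let $G=E(W\hat hSS^\top)$, with $\hat h$ held fixed. Take $J=\lceil\log^2N\rceil$ disjoint blocks in $I_4$, the $j$th of size $\lfloor M/(2j^2)\rfloor$. Let $\hat G_j$ be the average of $W\hat hSS^\top$ over block $j$. Fix a step size $\eta>0$ that is small in terms of $K$. Given $g\in\mathbb R^d$, set $g_1=g$ and
$$t_j=A_2\lambda(2-1/j),\qquad u_j=\eta\operatorname{soft}_{t_j}(g_j),\qquad g_{j+1}=g_j-\hat G_ju_j,\qquad \mathcal C(g)=\sum_{j=1}^Ju_j. \tag{3.1}$$
Each increment is evaluated on unused data. The increments shrink geometrically, so the shrinking blocks cost no logarithmic factor. The goal of this step is a form of multiaccuracy (Hébert-Johnson et al., 2018; Kim, Ghorbani and Zou, 2019). Updating a gradient through its increments is the device of Nguyen et al. (2017).

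**The estimator.** Compute
$$\begin{aligned}
b&=\mathcal C\big[\mathbb E_3\{(1-\Gamma-W\hat h)S\}\big],& \tilde h&=\hat h\,(1+S^\top b),\quad \tilde w=1+\tilde h/\gamma_N,\\
a&=\mathcal C\big[\mathbb E_3\{W\hat h\,(Y-S^\top\hat\alpha)S\}\big],& \tilde\alpha&=\hat\alpha+a .
\end{aligned}\tag{3.2}$$
Evaluate $S^\top\tilde\alpha+\Gamma\tilde w(Y-S^\top\tilde\alpha)$ on $I_5$. Repeating this over the seven cyclic shifts of the folds gives one value for each unit. Let $\hat\theta_{\rm RC}$ and $\hat\Sigma$ be the sample mean and variance of these $N$ values. No sparsity level or approximation error is an input.

### 3.2 A quadratically calibrated (QC) estimator

When the OR is wrong, the RC estimator retains a bias that is quadratic in the PS errors, with matrix
$$H^*=E(Wh^*rSS^\top).$$
The function $r$ is arbitrary and need not be learnable. To cancel this bias, however, it suffices to find numbers that share its sparse quadratic moments and, like $r$, are orthogonal to the features. The first requirement is checked with $n$ labels. The second involves only covariates, so it can be enforced with the precision of all $N$ units.

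Fix an integer $s\ge s_\alpha\vee s_\beta$, and put $\delta=\lambda\sqrt s$ and
$$\hat H=\mathbb E_3\{W\hat h\,(Y-S^\top\hat\alpha)SS^\top\}.$$
Let $(t,\nu)$, with $\nu=(\nu_i)_{i\in I_5}$, minimize $t$ subject to
$$\max_i|\nu_i|\le t,\qquad \|\mathbb E_5(\nu S)\|_\infty\le A_2t\sqrt{\frac{\log d}N},\qquad \|\mathbb E_5(\nu SS^\top)-\hat H\|_{(s)}\le A_2\delta. \tag{3.3}$$
Take $\nu=0$ if the program is infeasible. Set $\mu_i=\nu_i(1+\gamma_N/\hat h_i)$ and refit the OR:
$$\check\alpha\in\arg\min_\alpha\ \mathbb E_5\{W\hat h\,(Y-\mu-S^\top\alpha)^2\}+A_3\lambda\|\alpha\|_1 .$$
The estimator and its variance estimate are
$$\begin{aligned}
\hat\theta_{\rm QC}&=\mathbb E_6(S^\top\check\alpha)+\mathbb E_5\{\mu+\Gamma\tilde w(Y-\mu-S^\top\check\alpha)\},\\
\hat V&=\mathbb E_6\big[\{(S-\mathbb E_6S)^\top\hat\alpha\}^2\big]+\mathbb E_5\big[\Gamma\tilde w^2(Y-\mu-S^\top\hat\alpha)^2\big].
\end{aligned}$$
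No cross-fitting is used here.

The idea of choosing unit-level corrections from the covariates of the evaluation sample is due to Wang and Shah (2024), who match linear moments. Program (3.3) matches quadratic moments and holds the linear moments near zero at a finer scale. Minimizing $t$ makes the correction vanish whp when the OR is correct, which preserves model double robustness.

## 4 Theoretical results

### 4.1 Asymptotic properties of the calibrated estimators

**Theorem 4.1 (RC).** Let Assumptions 1 and 2 hold, and put $\mathcal R_1=(\delta_\alpha^2\wedge\delta_\beta^2)+e_m\delta_\beta^2$. Then $\Sigma^*/N\asymp\sigma_N^2$, $\hat\Sigma/\Sigma^*\to_p1$, and
$$\hat\theta_{\rm RC}-\theta_1=\frac1N\sum_{i=1}^N\psi_i^*+O_p(\mathcal R_1)+o_p(n^{-1/2}).$$
If $e_me_\gamma+\mathcal R_1=o(\sigma_N)$, then $(N/\hat\Sigma)^{1/2}(\hat\theta_{\rm RC}-\theta_1)\to_d\mathcal N(0,1)$.

Either line of (1.3) implies $\mathcal R_1=o(n^{-1/2})$, and the limiting variance is that of BRSS.

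**Remark 2 (Dense outcome coefficients).** Suppose that $\|\alpha^*\|_2\le K$ and $s_\alpha$ is unrestricted. With $\hat\alpha=0$, we still have $\hat\theta_{\rm RC}-\theta_1=O_p(n^{-1/2}+e_me_\gamma+\delta_\beta^2)$; see Section C.1. A *misspecified* ultra-sparse PS model thus gives the root-$n$ rate for a fully dense linear OR.

ZCB also consider a de-coupled model, which includes a separate working model $\pi^*$ for the treatment probability. To describe it, replace $\Gamma$ by $\Gamma/\pi^*(X)$ in $W$, (1.1) and $\psi^*$, and replace $\gamma_N(X)$ by $\gamma_N(X)/\pi^*(X)$ in (1.2).

**Corollary 4.2 (De-coupled RC).** Let Assumptions 1 and 2 hold in the de-coupled model. Let $\hat\pi$ be computed from $I_0$, and let $\pi^*,\hat\pi$ take values in $[1/K,1]$. Suppose that whp $E\{(\hat\pi-\pi^*)^2(X)\mid\Gamma=1\}\le\zeta_N^2\to0$, where the expectation is over a new observation. Then Theorem 4.1 holds for the RC estimator computed with $\Gamma/\hat\pi(X)$ in place of $\Gamma$, with
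$$\mathcal R_1=\min(\delta_\alpha^2,\ \delta_\beta^2+\zeta_N\delta_\alpha)+e_m(\delta_\beta^2+\zeta_N).$$

Either set of rate conditions in ZCB's Theorem 4.2 makes this $o(n^{-1/2})$. One difference is that their $\zeta_N$ is an in-sample error and ours is an out-of-sample error.

**Theorem 4.3 (QC).** Let Assumptions 1 and 2 hold, with $e_me_\gamma\to0$, $s\ge s_\alpha\vee s_\beta$ and $\delta^2\log n\le1$. Put
$$\mathcal R_2=e_me_\gamma+\delta_\alpha^2+\delta_\beta^2\{e_m\sqrt{\gamma_N}+(e_m\wedge\delta)\}.$$
Then $\hat\theta_{\rm QC}-\theta_1=O_p(\sigma_N+\mathcal R_2)$. If also $\gamma_N\to0$ and $\mathcal R_2=o(\sigma_N)$, then $\hat V/M\asymp\sigma_N^2$ whp and
$$(M/\hat V)^{1/2}(\hat\theta_{\rm QC}-\theta_1)\to_d\mathcal N(0,1).$$

**Remark 3 (A default choice of $s$).** Let $\gamma_N\to0$ and take $s=\lfloor(\sqrt N\wedge n^{2/3})/\log d\rfloor$, so that $\delta\le n^{-1/6}$. The QC interval is then valid whenever either working model is correct and
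$$s_\alpha\log d=o(\sqrt n),\qquad s_\beta\log d=o(\sqrt N\wedge n^{2/3}).$$
One needs to know neither the sparsities nor which model is correct.

### 4.2 Minimax optimality

Take $\varphi(x)=(1,x^\top)^\top$. Let $\mathcal P$ be the set of laws that satisfy Assumptions 1 and 2 with given $(\gamma_N,s_\alpha,s_\beta,e_m,e_\gamma)$ and have $\|\alpha^*_{-1}\|_2\le\Lambda$. The bound $\Lambda\ge1$ may grow at any rate.

**Theorem 4.4 (Minimax rate).** Let $K$ exceed an absolute constant. Assume that $\gamma_N\le1/2$, $e_m\vee e_\gamma\le1$, $e_me_\gamma\to0$, $\delta_\beta^2\log N\le1$, and $s_\beta\le d^{c_*}$ for a fixed $c_*<1/2$. There is $c>0$, depending only on $c_*$, such that for large $N$
$$\inf_{\hat\theta}\sup_{P\in\mathcal P}P\big(|\hat\theta-\theta_1|\ge c\,\mathcal R^*\big)\ge\frac14 .$$
Conversely, the error is $O_p(\mathcal R^*)$ uniformly over $\mathcal P$ for $\hat\theta_{\rm RC}$ if $s_\alpha\ge s_\beta$, and for $\hat\theta_{\rm QC}$ with $s=s_\beta$ otherwise.

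**Corollary 4.5 (Exact sparsity range).** In the setting of Theorem 4.4, let $\Lambda=O(\gamma_N^{-1/2})$.

- (a) If $e_m=0$, then for any $e_\gamma\le1$, a uniformly root-$n$ consistent estimator exists if and only if $(s_\alpha\wedge s_\beta)\log d=O(\sqrt n)$.
- (b) If $e_\gamma=0$ and $e_m\asymp1$, one exists if and only if
$$(s_\alpha\wedge s_\beta)\log d=O(\sqrt n)\quad\text{and}\quad s_\beta\log d=O(\sqrt N\wedge n^{2/3}).$$

If the sparsity conditions hold with $o$ in place of $O$, the RC or QC estimator gives an asymptotically exact confidence interval of length $O_p(n^{-1/2})$.

### 4.3 Theoretical properties of the recalibrated nuisance estimators

In the next two results, expectations treat fitted quantities as fixed.

**Theorem 4.6 (Recalibration map).** Let Assumptions 1 and 2 hold. Let $g$ be computed from $I_0,\dots,I_3$, and suppose that $g=g'+g''$ with $\|g'\|_\infty\le A_2\lambda/2$ and $\|g''\|_2\le D$. Assume that $D$ is bounded by a constant depending only on $K$. For large $N$, with conditional probability at least $1-2/d$,
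$$\|g-G\,\mathcal C(g)\|_\infty\le3A_2\lambda\qquad\text{and}\qquad\mathcal C(g)\lhd D .$$

No sparsity of $G^{-1}g$ is required.

**Theorem 4.7 (PS and OR estimators).** Let Assumptions 1 and 2 hold, and put $D_\alpha=\delta_\alpha+e_m\delta_\beta$. Whp,
$$\hat\beta-\beta^*\lhd\delta_\beta,\qquad b\lhd\delta_\beta,\qquad \hat\alpha-\alpha^*\lhd D_\alpha,\qquad \tilde\alpha-\alpha^*\lhd D_\alpha,$$
and
$$\|E\{(1-\Gamma\tilde w)S\}\|_\infty\lesssim\lambda,\qquad \|E\{W\hat h\,(Y-S^\top\tilde\alpha)S\}\|_\infty\lesssim\lambda. \tag{4.1}$$

## 5 Comparative analysis

**Table 1.** Sparsity conditions for root-$n$ inference, with logarithms omitted and $s_\alpha\vee s_\beta\ll n$. Condition $(\ast)$ is "$s_\beta\ll\sqrt n$ and $s_\alpha\sqrt{s_\beta}\ll n$". The first three rows concern $N\asymp n$.

| Work | Both models correct | PS misspecified | OR misspecified |
|---|---|---|---|
| Tan (2020) | $s_\alpha\vee s_\beta\ll\sqrt n$ | $s_\alpha\vee s_\beta\ll\sqrt n$ | $s_\alpha\vee s_\beta\ll\sqrt n$ |
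| Smucler et al. (2019) | $s_\alpha s_\beta\ll n$ | $s_\alpha s_\beta\ll n$ | $s_\alpha s_\beta+s_\beta^2\ll n$ |
| Liu et al. (2023), bounded OR | $s_\alpha\wedge s_\beta\ll\sqrt n$ | $s_\alpha\ll\sqrt n$ | $s_\beta\ll\sqrt n$ |
| ZCB | $s_\alpha\ll\sqrt n$ or $(\ast)$ | $s_\alpha\ll\sqrt n$ or $(\ast)$ | $(\ast)$ |
| This paper (sharp) | $s_\alpha\wedge s_\beta\ll\sqrt n$ | $s_\alpha\wedge s_\beta\ll\sqrt n$ | $s_\alpha\wedge s_\beta\ll\sqrt n$ and $s_\beta\ll\sqrt N\wedge n^{2/3}$ |

**Supervised estimation under minimal sparsity.** Athey, Imbens and Wager (2018) need a correct ultra-sparse OR, and Wang and Shah (2024) need a correct ultra-sparse PS. Liu, Wang and Wang (2023) cover both cases with one estimator, assuming a bounded OR. These papers leave the other nuisance unrestricted, so their models are not contained in ours. In each of them, however, the ultra-sparse model must be the correct one. Here it may be the wrong one. Bradic, Wager and Zhu (2019) assume that both models are correct, and they need $s_\alpha\ll n^{3/4}$ when the PS is the ultra-sparse model.

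The term $\delta_\alpha^2\wedge\delta_\beta^2$ is familiar from inference on regression coefficients (Cai and Guo, 2017; Javanmard and Montanari, 2018). Bradic, Chernozhukov, Newey and Zhu (2019) obtain its counterpart under approximate sparsity. The term $e_me_\gamma$ is also familiar (Robins et al., 2009; Balakrishnan, Kennedy and Wasserman, 2023). To our knowledge, the last term of (1.4) is new as both an upper and a lower bound.

**Decaying MAR labeling.** Take $N=n^{4/3}$, $d=n^2$, $s_\alpha=n^{0.4}$ and $s_\beta=n^{0.6}$, with a misspecified OR. No earlier row of Table 1 covers these sparsities, while Remark 3 gives a root-$n$ interval. With the same $n$, $d$ and sparsities but $N\asymp n$, Theorem 4.4 rules out root-$n$ estimation.

**Black-box nuisance classes.** For the partially linear model, Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) separate approximation errors from stochastic errors. Translated to our notation, the sharp rate in the last of these is
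$$n^{-1/2}+e_me_\gamma+\min(e_\gamma\delta_\alpha+\delta_\beta^2,\ e_m\delta_\beta+\delta_\alpha^2).$$
The mixed first-order terms are absent from (1.4) because (1.1) makes the approximation errors orthogonal to all the features. For debiased Lasso procedures in the partially linear model, Gu et al. (2026, display (1.5)) record a bias bound of the form $e_me_\gamma+\delta_\alpha^2+e_m\delta_\beta^2$. This parallels one branch of Theorem 4.1. Theorems 4.3 and 4.4 show exactly how far $e_m\delta_\beta^2$ can be reduced in the present model.

**Higher-order corrections.** The removal of quadratic bias goes back to higher-order influence functions (Robins et al., 2008). Mackey, Syrgkanis and Zadik (2018) reach sparsity of order $n^{2/3}$ in a partially linear model with independent non-Gaussian treatment noise. The QC estimator needs neither smoothness of $r$ nor such a noise structure.

## 6 Discussion

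In the decaying MAR model, the effective sample size alone does not determine the admissible sparsity. When the OR is misspecified, unlabeled units enlarge the range of $s_\beta$ until $N\asymp n^{4/3}$. Further unlabeled units do not enlarge it.

Several questions remain. Program (3.3) contains a sparse eigenvalue constraint, and we do not know whether a polynomial-time estimator attains (1.4). The QC variance has the optimal order, but we make no claim about its constant. Attaining (1.4) throughout requires knowing which model is sparser and, for QC, the order of $s_\beta$. Finally, the lower bound does not cover $d\lesssim s_\beta^2$, where faster rates may be possible.

---

# Supplement

## A Preliminary lemmas

When analyzing a fold, we condition on the earlier folds and on the high-probability events already established for them. The symbol $E$ then refers to a new observation. Let $\mathcal F$ be generated by $I_0,\dots,I_4$ and the covariates in $I_5$.

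Put $p=E(W\mid X)=\gamma_N(X)/\gamma_N$. By (1.2) and Assumption 2(b), $p\le(1+K)e^K$. Hence, for any function $f$ of $(X,Y(1))$,
$$E|Wf|^q\le C\gamma_N^{1-q}E|f|^q\quad(q\ge1),\qquad \|E(WfS)\|_2\lesssim\|f\|_{L_2}. \tag{A.1}$$
It also follows that the eigenvalues of $E(WSS^\top)$, $E(SS^\top)$ and $G$ lie in $[c,C]$. In particular, $\operatorname{Var}(S^\top v)\asymp\|v_{-1}\|_2^2$.

We use Bernstein's inequality in the following form (Boucheron, Lugosi and Massart, 2013, Theorem 2.10). If $E|U|^q\le q!\,vL^{q-2}/2$ for all integers $q\ge2$, then an average of $M'$ independent copies of $U$ lies within $\sqrt{2vx/M'}+Lx/M'$ of $EU$ with probability at least $1-2e^{-x}$.

**Lemma A.1.** Let $f$ be a function of $(X,Y(1))$.

(a) If $\|f\|_{\psi_1}\le1$, then with probability at least $1-2e^{-x}$, the average of $Wf$ over $M'$ observations lies within
$$C\left\{\sqrt{x/(M'\gamma_N)}+x/(M'\gamma_N)\right\}$$
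of its mean. For $f$ and $\Gamma f$, the same holds with $M'$ in place of $M'\gamma_N$. In particular, $\|(\mathbb E_k-E)(WfS)\|_\infty\lesssim\lambda$ whp if $\|f\|_{\psi_2}\lesssim1$.

(b) If the numbers $c_i$, $i\in I_5$, are $\mathcal F$-measurable and bounded by $C$, then $\|\mathbb E_5\{(W-p)cS\}\|_\infty\lesssim\lambda$ whp.

(c) If $|f|\lesssim1$ and $s\lambda^2\le1$, then $\|(\mathbb E_k-E)(WfSS^\top)\|_{(s)}\lesssim\lambda\sqrt s$ whp, and the same holds without $W$. The bound with $W$ also holds if $\|f\|_{\psi_2}\lesssim1$ and $s\lambda^2\log n\le1$.

(d) Whp, for all $v$,
$$\mathbb E_k\{W(S^\top v)^2\}\ge c\|v\|_2^2-C\lambda^2\|v\|_1^2,\qquad \mathbb E_k\{(S^\top v)^2\}\lesssim(\|v\|_2+\lambda\|v\|_1)^2 .$$

*Proof.* (a) Combine (A.1) with Bernstein's inequality. For the last claim, take $x=2\log d$ and use a union bound.

(b) For $q\ge2$ we have $E\{|\Gamma-\gamma_N(X)|^q\mid X\}\le\gamma_N(X)$. With $\Phi(x)=e^x-1-x$, this gives
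$$E\big[\exp\{t(\Gamma_i-\gamma_N(X_i))c_iS_{ij}\}\mid\mathcal F\big]\le1+C\gamma_N\Phi(C|tS_{ij}|).$$
The right sides are independent across $i$. The moment generating function of the sum over $I_5$ is therefore at most $\exp(Cnt^2)$ for $|t|\le1$. Apply Chernoff's bound with $t=\lambda$ and a union bound over $j$.

(c) Take a $1/4$-net of the unit sphere on each support of size $s$. The union has at most $(9d)^s$ points, and $\|H\|_{(s)}$ is at most twice the maximum of $|u^\top Hv|$ over it. For bounded $f$, apply (a) with $x=Cs\log d$.

For sub-Gaussian $f$, replace $f$ by $\bar f=f\,1\{|f|\le L\}$, where $L=C\sqrt{\log n}$. The probability that this changes any term with $\Gamma_i=1$ is at most $Cne^{-cL^2}\to0$. The mean changes by at most $1/n$ in operator norm. For unit vectors $u,v$,
$$E|W\bar f\,S^\top u\,S^\top v|^q\le q!\,C^qL^{q-2}\gamma_N^{1-q}.$$
Bernstein's inequality gives the deviation $C(\lambda\sqrt s+Ls\lambda^2)\lesssim\lambda\sqrt s$.

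(d) Split a vector $v$ into blocks of $s$ coordinates, in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|v\|_2+\|v\|_1/\sqrt s$. Hence
$$|u^\top Hv|\le\|H\|_{(s)}\big(\|u\|_2+\|u\|_1/\sqrt s\big)\big(\|v\|_2+\|v\|_1/\sqrt s\big). \tag{A.2}$$
Apply this and (c) with $f=1$ and $s=\lfloor c'/\lambda^2\rfloor$, for a small constant $c'$. ∎

The next lemma is the usual Lasso argument with an extra $\ell_2$ term in the gradient, as in ZCB's analysis of their nuisance estimators.

**Lemma A.2.** Let $\hat v$ minimize $L(v)+A\lambda\|v\|_1$ over a set containing a vector $v^*$ with at most $2s_0$ nonzero entries. Put $u=\hat v-v^*$. Suppose that
$$L(\hat v)-L(v^*)-\nabla L(v^*)^\top u\ge c\,\mathbb E_k\{W(S^\top u)^2\},\qquad |\nabla L(v^*)^\top u|\le\tfrac A2\lambda\|u\|_1+C\kappa_0\|u\|_2 .$$
If $D=\lambda\sqrt{s_0}+\kappa_0\to0$, then $u\lhd D$ on the event of Lemma A.1(d), for large $N$.

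*Proof.* We have $\|\hat v\|_1-\|v^*\|_1\ge\|u\|_1-2\sqrt{2s_0}\|u\|_2$. Optimality therefore gives
$$\mathbb E_k\{W(S^\top u)^2\}+\lambda\|u\|_1\lesssim D\|u\|_2 .$$
By Lemma A.1(d), $(c-CD^2)\|u\|_2^2\lesssim D\|u\|_2$. Both claimed bounds follow. ∎

## B Proof of the properties of the nuisance estimators

### B.1 Proof of Theorem 4.6

By the choice of $\eta$, $\|I-\eta G\|_{\rm op}\le\rho$ for a constant $\rho<1$. The vector $u_j$ is independent of block $j$. Apply Lemma A.1(a) to each coordinate of $\hat G_ju_j$ with $x=2\log d+j$. With probability at least $1-2/d$,
$$\|(\hat G_j-G)u_j\|_\infty\le Cj^3\lambda\|u_j\|_2\qquad\text{for all }j\le J, \tag{B.1}$$
where $C$ depends only on $K$. We work on this event.

Let $t_0=0$, $t_j'=(t_{j-1}+t_j)/2$ and $D_j=\|\operatorname{soft}_{t_j'}(g_j)\|_2$. Thus $D_j$ is the Euclidean distance from $g_j$ to the cube $[-t_j',t_j']^d$. We show by induction that $D_j\le\rho^{j-1}D$. The case $j=1$ is the hypothesis of the theorem.

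Suppose the bound holds at $j$. Then $\|u_j\|_2\le\eta\rho^{j-1}D$. Since $\sup_jj^5\rho^j<\infty$ and $A_2$ is large, (B.1) gives
$$\|(\hat G_j-G)u_j\|_\infty\le\frac{A_2\lambda}{2j(j+1)}=t_{j+1}'-t_j . \tag{B.2}$$
Now write
$$g_{j+1}=\big\{g_j-\operatorname{soft}_{t_j}(g_j)-(\hat G_j-G)u_j\big\}+(I-\eta G)\operatorname{soft}_{t_j}(g_j).$$
The term in braces has sup norm at most $t'_{j+1}$. The other term has Euclidean norm at most $\rho D_j$. So $D_{j+1}\le\rho D_j$, which completes the induction.

Summing gives $\|\mathcal C(g)\|_2\lesssim D$. Next, $(x-y)_+\le x^2/y$ for $x\ge0$ and $y>0$, and $t_j-t_j'\ge A_2\lambda/(2j^2)$. Therefore $\lambda\|u_j\|_1\lesssim j^2D_j^2$, and $\lambda\|\mathcal C(g)\|_1\lesssim D^2$.

Finally,
$$g-G\,\mathcal C(g)=g_{J+1}+\sum_{j\le J}(\hat G_j-G)u_j .$$
By (B.2), its sup norm is at most $2A_2\lambda+\rho^JD+A_2\lambda/2$. The result follows because $\rho^J=o(N^{-1/2})=o(\lambda)$. ∎

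### B.2 Proof of Theorem 4.7

By (1.1) and Lemma A.1(a), the gradient of the PS loss at $\beta^*$ has sup norm $O(\lambda)$ whp. The vector $\beta^*$ is feasible, and on the feasible set the curvature condition of Lemma A.2 holds with $c=e^{-K}/2$. Hence $\Delta:=\hat\beta-\beta^*\lhd\delta_\beta$.

Put $\ell=S^\top\Delta$. Pointwise,
$$\Big|\hat h-h^*\sum_{i=0}^{j-1}\frac{(-\ell)^i}{i!}\Big|\lesssim|\ell|^j,\qquad j=1,2,3. \tag{B.3}$$
For $|\ell|\le1$ the clipping is inactive, and this is Taylor's theorem. For $|\ell|>1$ it holds because $\hat h$ and $h^*$ are bounded.

The gradient of the OR loss at $\alpha^*$ is within $O(\lambda)$ of its mean in sup norm. By (1.1), that mean is $-2E\{W(\hat h-h^*)rS\}$. By (A.1) and (B.3), its Euclidean norm is $O(e_m\delta_\beta)$. Lemma A.2 gives $\hat\alpha-\alpha^*\lhd D_\alpha$.

The two inputs to $\mathcal C$ in (3.2) are whp within $A_2\lambda/2$ of their means in sup norm. These means are
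$$\bar g_\beta=E\{W(h^*-\hat h)S\},\qquad \bar g_\alpha=E\{W(\hat h-h^*)rS\}+G(\alpha^*-\hat\alpha),$$
with Euclidean norms $O(\delta_\beta)$ and $O(D_\alpha)$. Theorem 4.6 gives $b\lhd\delta_\beta$ and $a\lhd D_\alpha$. It also gives (4.1), since the vectors there are $\bar g_\beta-Gb$ and $\bar g_\alpha-Ga$. ∎

We record two consequences of (B.3). For either choice $h\in\{h^*,\hat h\}$,
$$\tilde h-h^*=h\,S^\top(b-\Delta)+O(\ell^2+|\ell\,S^\top b|). \tag{B.4}$$
The remainder has $L_2$-norm $O(\delta_\beta^2)$, and $\|\tilde h-h^*\|_{L_4}\lesssim\delta_\beta$. To the next order,
$$\tilde h/h^*-1=S^\top(b-\Delta)+\ell\,S^\top(\Delta/2-b)+O(|\ell|^3+\ell^2|S^\top b|). \tag{B.5}$$

## C Proof of the properties of the calibrated estimators

### C.1 Proof of Theorem 4.1

It suffices to expand one of the seven rotations. Let
$$\tilde\psi=S^\top\tilde\alpha+\Gamma\tilde w(Y-S^\top\tilde\alpha)-\theta_1,\qquad f=m(X)-S^\top\tilde\alpha .$$
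Then $\|f\|_{L_2}\lesssim e_m+\delta_\alpha$.

*Bias.* We have $E\tilde\psi=E\{(\Gamma\tilde w-1)f\}$. By (1.1), also $E\psi^*=E\{(\Gamma w^*-1)f\}$. Therefore
$$E(\tilde\psi-\psi^*)=E\{W(\tilde h-h^*)f\}.$$
We bound this in two ways. Using (B.4) with $h=\hat h$ and the second part of (4.1),
$$|E(\tilde\psi-\psi^*)|\lesssim\lambda\|b-\Delta\|_1+\delta_\beta^2\|f\|_{L_2}\lesssim\delta_\beta^2. \tag{C.1}$$
Alternatively, since $f=r+S^\top(\alpha^*-\tilde\alpha)$,
$$E(\tilde\psi-\psi^*)=E\{(\Gamma\tilde w-1)S\}^\top(\alpha^*-\tilde\alpha)+E\{W(\tilde h-h^*)r\}. \tag{C.2}$$
The first term is $O(D_\alpha^2)$ by Theorem 4.7. In the second, use (B.4) with $h=h^*$. The linear part vanishes by (1.1), leaving $O(e_m\delta_\beta^2)$. The smaller of the bounds from (C.1) and (C.2) is $O(\mathcal R_1)$.

*Fluctuation.* We have
$$\tilde\psi-\psi^*=(1-\Gamma w^*)S^\top(\tilde\alpha-\alpha^*)+W(\tilde h-h^*)(\varepsilon+f).$$
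By (A.1) and the Cauchy–Schwarz inequality,
$$E(\tilde\psi-\psi^*)^2\lesssim(\delta_\alpha^2+\delta_\beta^2)/\gamma_N=o(1/\gamma_N). \tag{C.3}$$
Chebyshev's inequality gives $(\mathbb E_5-E)(\tilde\psi-\psi^*)=o_p(n^{-1/2})$. This proves the expansion.

*Variance and normality.* Conditioning on $(X,\Gamma)$ shows that $\Sigma^*\ge E(\Gamma w^{*2}\varepsilon^2)\gtrsim1/\gamma_N$. By (A.1), the standard deviations of $\psi^*$ and $S^\top\alpha^*$ differ by $O(\gamma_N^{-1/2})$. Together these give $\Sigma^*\asymp\|\alpha^*_{-1}\|_2^2+1/\gamma_N$. Moreover,
$$E(\psi^*-E\psi^*)^4\lesssim\|\alpha^*_{-1}\|_2^4+\gamma_N^{-3}\lesssim N(\Sigma^*)^2/n .$$
So Lyapunov's condition holds, and the sample variance of the $\psi_i^*$ is $\Sigma^*\{1+o_p(1)\}$. By (C.3) and Markov's inequality, the same is true of $\hat\Sigma$. ∎

*Proof of Remark 2.* With $\hat\alpha=0$ and $\|\alpha^*\|_2\le K$, we have $\|\bar g_\alpha\|_2\lesssim1$. The proof of Theorem 4.6 does not use $s_\alpha$, so it yields (4.1) and $\|\tilde\alpha\|_2\lesssim1$. Hence (C.1) holds and $E\tilde\psi^2\lesssim1/\gamma_N$. Chebyshev's inequality finishes the proof. ∎

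### C.2 Proof of Corollary 4.2

Condition on $I_0$. The factor $1/\hat\pi$ lies in $[1,K]$, so the concentration and curvature bounds are unaffected. By the Cauchy–Schwarz inequality, for any function $f$ of $X$,
$$|E\{W_0(1/\hat\pi-1/\pi^*)f\}|\lesssim\zeta_N\|f\|_{L_2},\qquad W_0=\Gamma/\gamma_N. \tag{C.4}$$
With $\Gamma/\hat\pi$ in place of $\Gamma/\pi^*$, the two equations in (1.1) thus hold up to Euclidean errors $O(\zeta_N)$ and $O(e_m\zeta_N)$. Adding these errors to the four means in Section B.2 proves Theorem 4.7 with $\delta_\beta'=\delta_\beta+\zeta_N$ in place of $\delta_\beta$.

By (C.4), the bound (C.1) acquires the term $\zeta_N\|f\|_{L_2}$. It becomes $\delta_\beta'^2+\zeta_N(e_m+\delta_\alpha)$. The bound from (C.2) acquires the term $e_m\zeta_N$. It becomes $\delta_\alpha^2+e_m(\delta_\beta^2+\zeta_N)$. If $\zeta_N\le\delta_\alpha$, take the smaller of the two bounds, and otherwise take the second. This gives the stated $\mathcal R_1$.

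The right side of (C.3) increases by $O(\zeta_N^2/\gamma_N)$, and the rest of the proof is unchanged. ∎

### C.3 Proof of Theorem 4.3

Put
$$\kappa=e_m\sqrt{\gamma_N}+(e_m\wedge\delta),\qquad \omega=e_me_\gamma+\kappa\delta_\beta .$$
Then $e_m\delta_\beta\lesssim\kappa\lesssim1$, $\omega\to0$ and $\omega^2\lesssim\mathcal R_2$.

**Step 1: feasibility.** Let $\nu^\circ=ph^*r$. Then $|\nu^\circ|\le C_1e_m$ for a constant $C_1$. Also $E(\nu^\circ S)=0$ by (1.1), and $E(\nu^\circ SS^\top)=H^*$. By Lemma A.1(a) and (c), whp
$$\|\mathbb E_5(\nu^\circ S)\|_\infty\lesssim e_m\sqrt{\log d/N},\qquad \|\mathbb E_5(\nu^\circ SS^\top)-H^*\|_{(s)}+\|\hat H-E\hat H\|_{(s)}\lesssim\delta .$$
Hölder's inequality, (B.3) and Theorem 4.7 give $\|E\hat H-H^*\|_{\rm op}\lesssim D_\alpha\lesssim\delta$. Thus $(C_1e_m,\nu^\circ)$ is feasible for (3.3) whp, and the solution has $t\le C_1e_m$.

This event is $\mathcal F$-measurable. For the analysis we set $\mu=0$ outside it, so that $\mu$ is $\mathcal F$-measurable and $|\mu_i|\lesssim e_m$. On the event, $z=\nu^\circ-\nu$ satisfies
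$$|z_i|\lesssim e_m,\qquad \|\mathbb E_5(zS)\|_\infty\lesssim e_m\sqrt{\gamma_N}\,\lambda,\qquad \|\mathbb E_5(zSS^\top)\|_{(s)}\lesssim\delta. \tag{C.5}$$

**Step 2: moments of the corrected residual.** Let $y=ph^*(r-\mu)$. We claim that whp, for all $v$,
$$|\mathbb E_5(yS^\top v)|+|\mathbb E_5(y\ell S^\top v)|+\mathbb E_5(|y|\ell^2|S^\top v|)\lesssim\omega\|v\|_2+(\kappa+\omega)\lambda\|v\|_1. \tag{C.6}$$
The identity
$$ph^*(1+\gamma_N/\hat h)=\gamma_N(X)w^*+\gamma_N(X)(h^*/\hat h-1),$$
together with (1.2) and (B.3), gives $|y-z|\lesssim e_m(e_\gamma+\gamma_N|\ell|)$. Since $\Delta$ is independent of $I_5$, Chebyshev's inequality gives $\mathbb E_5\ell^4\lesssim\delta_\beta^4$ whp.

By the Cauchy–Schwarz inequality and Lemma A.1(d), replacing $y$ by $z$ in the first two terms of (C.6) costs at most $C\omega(\|v\|_2+\lambda\|v\|_1)$. The third term obeys the same bound, because $|y|\lesssim e_m$ and $e_m\delta_\beta^2\lesssim\omega$.

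By (C.5), $|\mathbb E_5(zS^\top v)|\lesssim\kappa\lambda\|v\|_1$. For the remaining term, note that $\|\Delta\|_2+\|\Delta\|_1/\sqrt s\lesssim\delta_\beta$ and $\lambda\le1/\sqrt s$. We may use either (A.2) or the Cauchy–Schwarz inequality, so
$$|\mathbb E_5(z\ell S^\top v)|\lesssim(\delta\wedge e_m)\,\delta_\beta\big(\|v\|_2+\|v\|_1/\sqrt s\big)\le\omega\|v\|_2+\kappa\lambda\|v\|_1 .$$
The last step uses $\delta_\beta/\sqrt s\le\lambda$. This proves (C.6).

**Step 3: the refitted OR.** Up to the factor $-2$, the gradient of the refitting loss at $\alpha^*$ is
$$\mathbb E_5(W\hat h\varepsilon S)+\mathbb E_5\{(W-p)\hat h(r-\mu)S\}+\mathbb E_5\{y(\hat h/h^*)S\}.$$
The first two terms have sup norm $O(\lambda)$ by Lemma A.1(a) and (b). Since $\hat h/h^*=1-\ell+O(\ell^2)$, (C.6) bounds the inner product of the third term with any $v$ by $C\lambda\|v\|_1+C\omega\|v\|_2$. For large $A_3$, Lemma A.2 gives $\check\alpha-\alpha^*\lhd\delta_\alpha+\omega$.

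By (4.1) and Lemma A.1(a), $\|\mathbb E_6S-\mathbb E_5(\Gamma\tilde wS)\|_\infty\lesssim\lambda$ whp. Replacing $\check\alpha$ by $\alpha^*$ in $\hat\theta_{\rm QC}$ therefore changes it by $O(\delta_\alpha^2+\omega^2)=O(\mathcal R_2)$. Define
$$\epsilon'=\Gamma\varepsilon+\{\Gamma-\gamma_N(X)\}(r-\mu).$$
Then
$$\hat\theta_{\rm QC}-\theta_1=(\mathbb E_6-E)S^\top\alpha^*+(\mathbb E_5-E)r+\mathbb E_5(\tilde w\epsilon')+\mathcal B+O_p(\mathcal R_2), \tag{C.7}$$
where $\mathcal B=\mathbb E_5[\{\gamma_N(X)\tilde w-1\}(r-\mu)]$.

**Step 4: the bias.** We have
$$\mathcal B=\mathbb E_5[\{\gamma_N(X)w^*-1\}(r-\mu)]+\mathbb E_5\{y(\tilde h/h^*-1)\}.$$
The first term is $O(e_me_\gamma)$. Expand the second by (B.5), and apply (C.6) to $b-\Delta$, $\Delta/2-b$, $\Delta$ and $b$. Each of these vectors is $\lhd\,\delta_\beta$. Thus
$$|\mathcal B|\lesssim e_me_\gamma+\omega\delta_\beta+(\kappa+\omega)\delta_\beta^2\lesssim\mathcal R_2 .$$

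**Step 5: the stochastic terms.** Given $\mathcal F$, the variables $\epsilon_i'$ are independent and centered. Their second and fourth moments are $O(\gamma_N)$, and their variances are at least $\gamma_N(X_i)E(\varepsilon_i^2\mid X_i)$. Hence $\mathbb E_5\{(\tilde w-w^*)\epsilon'\}$ has conditional variance at most $Cn^{-1}\mathbb E_5\{(\tilde h-h^*)^2\}=o_p(1/n)$. Also $(\mathbb E_5-E)r=O_p(N^{-1/2})$.

Set $U_i=w_i^*\epsilon_i'$ for $i\in I_5$, and $U_i=(S_i-ES)^\top\alpha^*$ for $i\in I_6$. Then (C.7) becomes
$$\hat\theta_{\rm QC}-\theta_1=\frac1M\sum_{i\in I_5\cup I_6}U_i+O_p(\mathcal R_2+N^{-1/2})+o_p(n^{-1/2}).$$
Given $\mathcal F$, the $U_i$ are independent and centered. The leading term has conditional variance $V/M$, where
$$V=\operatorname{Var}(S^\top\alpha^*)+V_5,\qquad V_5=\frac1M\sum_{i\in I_5}E(U_i^2\mid\mathcal F).$$
We have $V_5\lesssim1/\gamma_N$ and $\gamma_NV_5\gtrsim\mathbb E_5\{pE(\varepsilon^2\mid X)\}$. The last average has bounded summands and mean at least $1/K$. So $V/M\asymp\sigma_N^2$ whp, which proves the rate.

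The conditional fourth-moment Lyapunov ratio is $O(1/n)$ whp. Thus $(MV)^{-1/2}\sum_iU_i$ is asymptotically standard normal conditionally on $\mathcal F$, and hence unconditionally. If $\gamma_N\to0$, then $N^{-1/2}=o(\sigma_N)$, so it remains only to show that $\hat V/V\to_p1$.

On $I_5$,
$$\Gamma\tilde w(Y-\mu-S^\top\hat\alpha)-U=W(\tilde h-h^*)(\varepsilon+r-\mu)+\Gamma\tilde wS^\top(\alpha^*-\hat\alpha)+\gamma_N(X)w^*(r-\mu).$$
Since $\mu$ is bounded, (A.1) and Markov's inequality show that the empirical mean square of this difference is $o_p(1/\gamma_N)+O(1)=o_p(V)$. On $I_6$, $\mathbb E_6[\{S^\top(\hat\alpha-\alpha^*)\}^2]=o_p(1)$ and $(\mathbb E_6U)^2=o_p(V)$. Finally, the fourth-moment bounds give $M^{-1}\sum_iU_i^2=V\{1+o_p(1)\}$. Hence $\hat V/V\to_p1$. ∎

## D Proof of Theorem 4.4 and Corollary 4.5

Theorems 4.1 and 4.3 hold along every sequence of laws in $\mathcal P$, which gives the uniform upper bound.

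For the lower bound we use Le Cam's method. Suppose that $\mathcal P$ contains a law $P_0$ and laws $P_u$ with $|\theta_1(P_u)-\theta_1(P_0)|\ge2\epsilon$. Suppose also that a mixture of the $P_u^{\otimes N}$ is within total variation distance $1/2$ of $P_0^{\otimes N}$. Then every estimator errs by at least $\epsilon$, with probability at least $1/4$, under one of these laws. It suffices to give such a construction for each of the six summands in (1.4).

We specify only the law of $(X,\Gamma,Y(1))$. To complete it, take $Y(0)=0$. When $\Gamma=0$, draw $T$ by a fair coin, and when $T=0$, draw $R\sim\operatorname{Bernoulli}(\gamma_N)$. This randomization carries no further information. In every construction it gives $P(T=1\mid X)\in[1/2,7/8]$, so treatment overlap holds. When $\gamma_N\asymp1$, one may instead take $T=\Gamma$ and $R=1$, which covers the supervised case.

Write $X=(X_0,Z)$, with $X_0$ uniform on $[-1,1]$ and $Z\in\mathbb R^{d-2}$. Let $\epsilon_Y$ be an independent standard normal variable.

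### D.1 The parametric terms and the product of approximation errors

In this subsection $Z\sim\mathcal N(0,I)$ is independent of $X_0$.

For the parametric terms, let $\Gamma$ be independent of $X$. Comparing $Y(1)=\epsilon_Y$ with $Y(1)=c/\sqrt n+\epsilon_Y$ gives the term $n^{-1/2}$. Taking $Y(1)=\Lambda Z_1+\epsilon_Y$ and shifting the mean of $Z_1$ by $c/\sqrt N$ gives the term $\Lambda/\sqrt N$. In both cases the Kullback–Leibler divergence between the samples is $c^2/2$.

For $e_me_\gamma$ we use random signs, as in Robins et al. (2009). Divide $[0,1]$ into $N^3$ equal intervals. On each, let $\varsigma$ equal an independent random sign on the left half and its negative on the right half. With $\varsigma=\varsigma(|X_0|)$, put
$$\gamma_N(X)=\gamma_N(1+e_\gamma\varsigma/2),\qquad Y(1)=e_m\varsigma/2+\epsilon_Y .$$
The equations (1.1) are solved by $w^*=1/\gamma_N$ and $S^\top\alpha^*=e_me_\gamma/4$. These laws lie in $\mathcal P$ and have $\theta_1=0$.

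Under $P_0$, let $X$, $\Gamma$ and $Y(1)$ be independent, and give $Y(1)$ the law that it has above conditionally on $\Gamma=1$. Then $P_0\in\mathcal P$ and $\theta_1(P_0)=e_me_\gamma/4$. If the $|X_{0i}|$ fall in distinct intervals, the mixture and $P_0^{\otimes N}$ agree conditionally on the covariates. Their total variation distance is thus at most $1/N$.

### D.2 The three sparsity terms

We hide a sparse direction, as in Cai and Guo (2017). The new features are a scale mixture in the design and outcome functions that are exactly orthogonal to all non-constant features after centering.

**The design.** Let $s\le s_\beta$ and $\tau=c_1\lambda\sqrt s$, where $c_1$ is a small constant. Let $\rho\in\{0,\sqrt{\gamma_N}/2\}$, and put
$$B=\operatorname{sign}(|X_0|-1/2),\qquad \sigma_B^2=1+\rho B .$$
For an $s$-sparse unit vector $u$, define $P_u$ as follows. Draw $\Gamma\sim\operatorname{Bernoulli}(\gamma_N)$ independently of $X_0$. Given these, draw
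$$\xi\sim\mathcal N\big(\tau/2+(\Gamma-1/2)\tau\sigma_B^2,\ \sigma_B^2\big)\quad\text{conditioned on }|\xi-\tau/2|\le1/\tau .$$
Set $Z=\xi u+\sigma_BZ'$ with an independent $Z'\sim\mathcal N(0,I-uu^\top)$. Let $Y(1)=F(B,\xi)+\epsilon_Y$, for a function $F$ chosen below. Write $E^{(0)}$ and $E^{(1)}$ for expectations given $\Gamma=0$ and $\Gamma=1$.

Before truncation, the mean of $\xi$ is $-\rho B\tau/2$ if $\Gamma=0$, and $\tau+\rho B\tau/2$ if $\Gamma=1$. Since $\tau^2\le c_1^2/\log N$, truncation removes mass at most $N^{-10}$ when $c_1$ is small. By the Cauchy–Schwarz inequality, it changes the means of $\xi$, $\xi^2$, $\cos\xi$ and $\xi\cos\xi$ by $O(N^{-5})$. These changes are negligible below, because $\gamma_N\tau^2\ge c_1^2/N$.

For each value of $B$, reflection about $\tau/2$ exchanges the two normal laws and preserves the truncation interval. Their normalizing constants therefore agree, and
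$$\frac{\gamma_N(X)}{1-\gamma_N(X)}=\frac{\gamma_N}{1-\gamma_N}\exp\{\tau(u^\top Z-\tau/2)\}.$$
So the PS model is exactly correct. It has $s$ nonzero slopes, and $|S^\top\beta^*|\le1+\log2$.

The features are sub-Gaussian with an absolute constant. Given $\Gamma=1$, the vector $X$ has a bounded mean and covariance at least $cI$. Hence Assumption 2(a) holds.

Because the PS is correct, (1.1) says that $S^\top\alpha^*$ is the least squares projection of $F$ under $E^{(0)}$. Both $X_0$ and $Z'$ have mean zero given $(\Gamma,B,\xi)$. This projection is therefore the projection on $(1,\xi)$.

**The outcomes.** We use three choices:

| | $s$ | $\rho$ | $F(B,\xi)$ | $E^{(1)}F-E^{(0)}F$, up to a factor $1+o(1)$ |
|---|---|---|---|---|
| (i) | $s_\alpha\wedge s_\beta$ | $0$ | $\tau\xi$ | $\tau^2$ |
| (ii) | $s_\beta$ | $0$ | $(e_m\wedge\tau)(\cos\xi-v\xi)/4$ | $-(e_m\wedge\tau)\tau^2/(8\sqrt e)$ |
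| (iii) | $s_\beta$ | $\sqrt{\gamma_N}/2$ | $e_m(B-v\xi)/4$ | $e_m\rho\tau^2/8$ |

In (ii) and (iii), $v$ is chosen to make $F$ uncorrelated with $\xi$ under $E^{(0)}$. This gives $v=O(N^{-5})$ in (ii) and $v=-\{1+o(1)\}\rho\tau/2$ in (iii). The last column follows from three facts:

- $E^{(1)}\xi-E^{(0)}\xi=\tau+O(N^{-5})$;
- the mean of $\cos\xi$ under $\mathcal N(\tau,1)$ is $e^{-1/2}\cos\tau$;
- $B$ is independent of $\Gamma$.

In (i) the OR model is correct, with $s$ nonzero slopes of Euclidean norm $\tau\le1$. In (ii) and (iii), $\alpha^*$ has only an intercept. There $|v|\le\tau/2$ and $|\xi|\le2/\tau$, so $|F|\le e_m/2$ and $|r|\le e_m$. Thus $P_u\in\mathcal P$ in all three cases. Moreover, on the truncation interval,
$$|F(B,\xi)-F(B,\xi')|\le\tau|\xi-\xi'|\le2. \tag{D.1}$$

**The null law.** Under $P_0$, let $\Gamma$, $Z$ and $Y(1)$ be independent given $X_0$. Take $\Gamma\sim\operatorname{Bernoulli}(\gamma_N)$ and $Z\sim\mathcal N(0,\sigma_B^2I)$. Give $Y(1)$ its $P_u$-law conditionally on $(X_0,\Gamma=1)$, which does not depend on $u$.

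The PS is then constant, and $m$ depends only on $B$. So $\alpha^*$ and $\beta^*$ have only intercepts. In (i), $m$ is constant. In (ii) and (iii), $|m|\le e_m/2$. The noise is a bounded variable plus an independent standard normal. Hence $P_0\in\mathcal P$. Since $\theta_1(P_0)=E^{(1)}F$,
$$|\theta_1(P_u)-\theta_1(P_0)|=(1-\gamma_N)\,|E^{(1)}F-E^{(0)}F| .$$
The three gaps have orders $\delta_\alpha^2\wedge\delta_\beta^2$, $\;(e_m\wedge\delta_\beta)\delta_\beta^2$ and $e_m\sqrt{\gamma_N}\,\delta_\beta^2$, as required.

**One observation.** The vector $O=(\Gamma,X_0,\Gamma Y)$ has the same law under $P_u$ and $P_0$. The likelihood ratio of the observed data has the form $L_u=L(O,u^\top Z/\sigma_B)$. The function $L$ does not depend on $u$, and $E_{P_0}(L_u\mid O)=1$. We claim that
$$\chi^2:=E_{P_0}L_u^2-1\le C\gamma_N\tau^2 \tag{D.2}$$
for large $N$, with an absolute constant $C$.

Given $(\Gamma,B)$, let $q$ be the density of the law of $\xi$ relative to $\mathcal N(0,\sigma_B^2)$, and let $a_0$ be its mean before truncation. As measures,
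$$q^2\,d\mathcal N(0,\sigma_B^2)\le(1-N^{-10})^{-2}e^{a_0^2/\sigma_B^2}\,d\mathcal N(2a_0,\sigma_B^2). \tag{D.3}$$
If $\Gamma=0$, then $L_u=q(\xi)$ and $a_0^2\le\gamma_N\tau^2$. The conditional second moment of $L_u$ is therefore $1+O(\gamma_N\tau^2)$.

If $\Gamma=1$, then
$$L_u=q(\xi)\,\frac{\phi\{Y-F(B,\xi)\}}{E'\phi\{Y-F(B,\xi')\}},$$
where $\phi$ is the standard normal density and $E'$ averages $\xi'$ over the law of $\xi$ given $(\Gamma=1,B)$. Use the convexity of $x\mapsto1/x$ and the identity $\int\phi^2(y-x)/\phi(y-x')\,dy=e^{(x-x')^2}$. Integrating $L_u^2$ over $Y$ gives at most
$$q^2(\xi)\,E'e^{\{F(B,\xi)-F(B,\xi')\}^2}\le q^2(\xi)\{1+C\tau^2E'(\xi-\xi')^2\},$$
by (D.1). By (D.3), the conditional second moment is $1+O(\tau^2)$. Since $P(\Gamma=1)=\gamma_N$, (D.2) follows.

**The mixture.** Under $P_0$, the vector $Z/\sigma_B$ is standard normal and independent of $O$. Expand $L(O,\cdot)$ in orthonormal Hermite polynomials. This yields
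$$E_{P_0}(L_uL_{u'})=1+\sum_{k\ge1}a_k(u^\top u')^k,\qquad a_k\ge0,\qquad \sum_{k\ge1}a_k=\chi^2 .$$
For $u^\top u'\ge0$, the right side is at most $1+\chi^2u^\top u'$.

Form $s$ disjoint groups of $\lfloor(d-2)/s\rfloor$ coordinates. Draw $u$ by choosing one coordinate uniformly from each group and setting it to $s^{-1/2}$. For independent draws $u,u'$, the variable $s\,u^\top u'$ is binomial with $s$ trials and success probability at most $2s/d$. By (D.2), $N\chi^2\le Cc_1^2s\log d$. The second moment of the mixture likelihood ratio is therefore at most
$$E_{u,u'}\exp(N\chi^2u^\top u')\le\big(1+2s\,d^{Cc_1^2-1}\big)^s\le\exp\big(2d^{\,2c_*+Cc_1^2-1}\big).$$
This tends to one once $Cc_1^2<1-2c_*$. The total variation distance then tends to zero, and Theorem 4.4 follows. ∎

### D.3 Proof of Corollary 4.5

Both equivalences follow by solving $\mathcal R^*=O(n^{-1/2})$. In (a), the confidence interval comes from Theorem 4.1.

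In (b), put $x=s_\beta\log d/\sqrt n$, so that $x\sqrt{\gamma_N}\to0$. Use RC when $s_\beta\le s_\alpha$ or $x\le\sqrt{\gamma_N}$. Along those indices $x\to0$, and Theorem 4.1 applies. Along the remaining indices, $s_\alpha\log d=o(\sqrt n)$ and $\gamma_N\le x\sqrt{\gamma_N}\to0$. There the QC interval of Remark 3 applies. ∎
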